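# Minimax Estimation in Semiparametric Quantile Factor Models with and without a Cross-Sectional Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the minimax rate for the loading functions of a semiparametric quantile factor model when weak cross-sectional dependence is defined without ordering the assets. With $N$ assets, $T$ periods, $r$-smooth loadings and Lipschitz error densities, the rate is $(NT)^{-r/(2r+1)}+N^{-4/5}$ under an eigenvalue-type condition and $(NT)^{-r/(2r+1)}+N^{-2/3}$ under a concentration condition. If the errors are mixing along some unknown ordering, the second term can be reduced to $N^{-1}$. The errors need no moments, and $N$ and $T$ may grow at any relative rate.

## 1 Introduction

Approximate factor models allow idiosyncratic returns to be weakly dependent across assets. Stocks have no natural order, so Chamberlain and Rothschild (1983) expressed weak dependence as a bound on eigenvalues. Connor and Korajczyk (1993) supposed instead that the assets can be arranged, in a way nobody knows, so that the errors are mixing. Ma, Linton and Gao (2017), henceforth MLG, used this device for the quantile version of the characteristic-based model of Connor, Hagmann and Linton (2012). Their estimator of the loading functions never uses the ordering. It attains the pooled rate $(NT)^{-r/(2r+1)}$ under conditions that force $T=o(N^{1/2})$, whereas their daily data have $N=347$ and $T=251$.

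Two questions remain. How well can the loadings be estimated in a panel of arbitrary shape? And is the hidden ordering merely convenient for proofs, or does its existence change what can be learned?

Later work does not settle them. Chen (2022) and Chen, Dolado, Gonzalo and Pan (2023) apply principal components to period-by-period sieve quantile regressions, which suits short panels. For latent loadings, Liu (2026) replaces the independence assumption of Chen, Dolado and Gonzalo (2021) by an order-free concentration condition and obtains the minimax rate $\min(N,T)^{-1/2}$. The distribution theory there again postulates an ordering. Our problem concerns accuracy beyond $N^{-1/2}$, where the factor returns act as incidental parameters. In fixed effects quantile regression, the resulting bias is of order one over the number of observations per effect, and it can be corrected. This is known under independence or decaying serial dependence; see Galvao and Kato (2016), Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026).

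We make four contributions. To describe them, let $s\ge1$ be the smoothness of the error densities near the quantile. We express order-free weak dependence by
$$\operatorname{var}\sum_i\varphi_i(\varepsilon_{it})\le M\sum_i\|\varphi_i(\varepsilon_{it})\|_q^2\quad\text{for all bounded }\varphi_i,$$
together with a fourth-moment bound for the same sums. The case $q=2$ is the Chamberlain–Rothschild condition applied to bounded transforms of the errors. The case $q=\infty$ contains Liu's condition.

First, we prove that for $2\le q\le\infty$ the minimax rate is
$$\delta_{NT}=(NT)^{-r/(2r+1)}+b_N,\qquad b_N=N^{-(s+1)/(s+2-1/q)}.\tag{1.1}$$
The term $b_N$ is of larger order than the usual incidental parameter bias $1/N$, however large $s$ is. No bias correction and no number of periods removes it.

Second, we show that if a mixing ordering exists, then (1.1) is attained with $b_N=N^{-1}$, which is the value of the formula at $q=1$. The ordering need not be known and may change every period. The pooled rate then holds up to $T\asymp N^{1+1/r}$, and the factors may have mean zero.

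| Cross-sectional dependence | $b_N$ | $b_N$ at $s=1$ | Status |
|---|---|---|---|
| Concentration, $q=\infty$ | $N^{-(s+1)/(s+2)}$ | $N^{-2/3}$ | minimax |
| Eigenvalue, $q=2$ | $N^{-(2s+2)/(2s+3)}$ | $N^{-4/5}$ | minimax |
| Hidden ordering, $q=1$ | $N^{-1}$ | $N^{-1}$ | attained |

Take the smoothness assumed by MLG, $r>2$ and $s=1$, and let $T\asymp N$. Then the pooled rate is attainable with a hidden ordering and unattainable without one.

Third, we show that the factor returns behave differently. They have the usual linear expansion for every $q<\infty$, with or without an ordering.

Fourth, we give the exact range of $T$ in which parametric loadings are $\sqrt{NT}$-estimable without an ordering. We also show that no test for the presence of a factor can uniformly detect a premium of size $cb_N$.

Section 2 states the model and Section 3 defines the estimator. Section 4 gives the upper bounds, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in the Appendix.

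## 2 The model and identification

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and $\|\cdot\|_q$ for the $L_q$ norm of a random variable. For a vector of functions, $\|v\|^2=\sum_j\|v_j\|^2$. The Hölder norm of order $a$ is the sum of the sup norms of the derivatives of orders $0,\dots,\lceil a\rceil-1$ and the Hölder constant, with exponent $a-\lceil a\rceil+1$, of the last one. Order one therefore means Lipschitz.

Fix $\tau\in(0,1)$ and $J\ge1$. For $i\le N$ and $t\le T$ we observe $X_{ji}\in[0,1]$ and
$$y_{it}=f^0_{ut}+\sum_{j=1}^Jg^0_j(X_{ji})f^0_{jt}+\varepsilon_{it},\qquad P(\varepsilon_{it}\le0)=\tau.\tag{2.1}$$
The characteristics and the unobserved factor returns $f_t^0=(f^0_{ut},f^0_{1t},\dots,f^0_{Jt})^\intercal$ are nonrandom, or are conditioned on.

**Assumption A0.** $\int_0^1g_j^0=0$ and $\|g_j^0\|=1$ for each $j$.

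Any nonzero additive component $f_{jt}^0g_j^0$ then determines $g_j^0$ up to sign. Accordingly, our loss is the pseudometric
$$\ell(g,g^0)=\max_j\min\{\|g_j-g_j^0\|,\|g_j+g_j^0\|\}.$$

## 3 Estimation

### 3.1 Factor returns and characteristic-beta functions

The tuning uses the constants $r,s,q,M$ of Section 4. Let $\mathcal S_K$ be the space of functions with integral zero that are polynomials of degree less than $r$ on each of $K$ equal subintervals of $[0,1]$. Let $K$ be the largest power of two not exceeding $\delta_{NT}^{-1/r}$, and put
$$h=N^{-1/(s+2-1/q)},\qquad\text{so that }b_N=h^{s+1}.$$

We smooth the check function $\rho(u)=u\psi(u)$, where $\psi(u)=\tau-I(u<0)$, by convolution as in Fernandes, Guerre and Horta (2021). Let $w$ be a $C^\infty$ kernel supported in $[-1,1]$, with $\int w=1$ and $\int v^lw(v)dv=0$ for $1\le l\le\lceil s\rceil$. Set $\rho_h(u)=\int\rho(u-hv)w(v)dv$ and $\psi_h=\rho_h'$.

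Given $g\in\mathcal S_K^J$, let $G_i=(1,g_1(X_{1i}),\dots,g_J(X_{Ji}))^\intercal$ and take a measurable minimizer
$$\widehat f_t(g)\in\arg\min_{f\in\mathbb R^{J+1}}\sum_i\rho_h(y_{it}-G_i^\intercal f).\tag{3.1}$$
For $s=1$ we may take $w\ge0$, and this problem is convex. Let $\check f_{jt}$ be $\widehat f_{jt}(g)$ truncated to $[-2M,2M]$. Define the score $S_{jt}(g)\in\mathcal S_K$ by
$$\langle S_{jt}(g),v\rangle=\check f_{jt}\,N^{-1}\sum_iv(X_{ji})\,\psi_h\{y_{it}-G_i^\intercal\widehat f_t(g)\},\qquad v\in\mathcal S_K.\tag{3.2}$$

Each iteration uses new periods, a device familiar from low-rank estimation (Jain, Netrapalli and Sanghavi, 2013). Let $L=\lceil\log^2T\rceil$. Take successive blocks of periods $I_0,\dots,I_L$, separated by gaps of length $\lceil\sqrt T\rceil$, with
$$|I_0|=\lceil\sqrt T\rceil,\qquad |I_l|=\lfloor T/\{4(L-l+1)^2\}\rfloor\quad(l\ge1).$$
For large $T$, each block has at least $\sqrt T$ periods and together they span at most $0.45T$. The algorithm has three steps.

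1. Compute $\widehat g^{[0]}$ from $I_0$ as in Section 3.2.
2. For $l=1,\dots,L$, let $\widehat g_j^{[l]}$ be the following function, rescaled to unit norm:
$$\widehat g_j^{[l-1]}+M^{-4}|I_l|^{-1}\sum_{t\in I_l}S_{jt}(\widehat g^{[l-1]}).$$
3. Report $\widehat g=\widehat g^{[L]}$ and $\widehat f_t=\widehat f_t(\widehat g)$.

To estimate a given $f_t^0$, we place the blocks at the end of the sample farther from $t$.

### 3.2 Initial estimators

As in MLG, we start from unrestricted additive fits. Put $\delta_0=N^{-r/(2r+1)}$ and $h_0=\delta_0^{1/2}$. Let $K_0$ be the largest power of two not exceeding $\delta_0^{-1/r}$, so that $\mathcal S_{K_0}\subset\mathcal S_K$ for large $N$ and $T$.

Let $\bar\rho(u)=\frac12\int_{-1}^1\rho(u-h_0v)dv$, which is convex. For each $t\in I_0$, minimize
$$\sum_i\bar\rho\Big\{y_{it}-a-\sum_jm_j(X_{ji})\Big\}$$
over $a\in\mathbb R$ and $m_j\in\mathcal S_{K_0}$, and call the fitted components $\widetilde m_{jt}$. For each $j$, draw $t$ uniformly from $\{t\in I_0:\|\widetilde m_{jt}\|^2\ge1/(4M)\}$ and set $\widehat g_j^{[0]}=\widetilde m_{jt}/\|\widetilde m_{jt}\|$. If this set is empty, use any unit element of $\mathcal S_{K_0}$.

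## 4 Asymptotic theory of the estimators

Fix $r>2$, $s\ge1$ and $M\ge2$. Let $\varrho(k)$ and $\beta(k)$ be the maximal correlation and absolute regularity coefficients between the past and the future, $k$ periods apart, of the vectors $(\varepsilon_{1t},\dots,\varepsilon_{Nt})$. Our conditions are as follows.

**(C1)** Each $g_j^0$ has Hölder norm of order $r$ at most $M$.

**(C2)** On $[-1/M,1/M]$, the distribution function of $\varepsilon_{it}$ has a derivative $p_{it}\ge1/M$ whose Hölder norm of order $s$ is at most $M$.

**(C3)** For $1\le j\le J$, $|f_{jt}^0|\le M$, and $(f_{jt}^0)^2$ has average at least $1/M$ over any run of at least $\sqrt T$ periods. The intercepts $f_{ut}^0$ are unrestricted.

**(C4)** For every power of two $K'\le N^{1/r}$, every $a\in\mathbb R$ and every $v\in\mathcal S_{K'}^J$,
$$M^{-1}(a^2+\|v\|^2)\le N^{-1}\sum_i\Big\{a+\sum_jv_j(X_{ji})\Big\}^2\le M(a^2+\|v\|^2).$$

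**(C5)** $\sum_{k\ge1}\varrho(k)\le M$ and $\beta(\lceil\sqrt T\rceil)\le M/T$.

We add one of two conditions on the cross section. For bounded measurable functions $\varphi_i$, abbreviate $\varphi_i(\varepsilon_{it})$ to $\varphi_i$ and put $\Phi=\sum_i(\varphi_i-E\varphi_i)$.

**(D$_q$), $2\le q\le\infty$: no ordering.** For every $t$ and all such functions,
$$E\Phi^2\le M\sum_i\|\varphi_i\|_q^2,\qquad E\Phi^4\le M\Big(\sum_i\|\varphi_i\|_\infty^2\Big)^2.\tag{4.1}$$

**(D$_1$): hidden ordering.** For every $t$ the assets can be relabelled so that
$$|P(A\mid B)-P(A)|\le Me^{-k/M}$$
whenever $P(B)>0$ and $A,B$ are determined by the period-$t$ errors of two index sets at distance at least $k$.

Let $\mathcal P_q$ be the class of models (2.1) satisfying A0, (C1)–(C5) and (D$_q$).

The mixing condition of MLG, imposed on the errors given the characteristics and factors, implies (C5) and (D$_1$). For suitable $M$, Conditions (C3) and (C4) hold with probability tending to one in the usual random setting. That setting has geometrically $\phi$-mixing factors and characteristics, with the factors bounded, stationary and not identically zero, and the characteristics having a joint density bounded above and away from zero. The condition of Liu (2026) is the panel-wide version of
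$$Ee^{\Phi}\le\exp\Big(M\sum_i\|\varphi_i\|_\infty^2\Big),\tag{4.2}$$
which implies (D$_\infty$) with a larger constant. None of these conditions restricts the tails of $\varepsilon_{it}$.

Our first theorem gives the rate for the loading functions.

**Theorem 1.** *Let $q=1$ or $2\le q\le\infty$. As $N,T\to\infty$ at any relative rate, $\ell(\widehat g,g^0)=O_p(\delta_{NT})$ uniformly over $\mathcal P_q$.*

For the factor returns, choose the sign of each pair $(g_j^0,f_{jt}^0)$ to match $\widehat g_j$. Let $G_i^0$ be $G_i$ evaluated at $g^0$, and let $\Lambda_t=N^{-1}\sum_ip_{it}(0)G_i^0G_i^{0\intercal}$.

**Theorem 2.** *In the setting of Theorem 1, $\widehat f_t-f_t^0=O_p(N^{-1/2}+\delta_{NT})$ for each $t$. If $q<\infty$, then*
$$\widehat f_t-f_t^0=\Lambda_t^{-1}N^{-1}\sum_iG_i^0\psi(\varepsilon_{it})+O_p(\delta_{NT})+o_p(N^{-1/2}).$$

**Remark 1.** The bound of MLG contains $K^{3/2}N^{-3/4}+K^{-r}$, so it is never better than $N^{-3r/(4r+6)}$. Under a hidden ordering, Theorem 1 replaces this by $N^{-1}$. For bounded $T$, the initial estimator already has rate $\delta_{NT}$; see Proposition 1.

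**Remark 2.** The term $O_p(\delta_{NT})$ in Theorem 2 is negligible whenever $T/N^{1/(2r)}\to\infty$.

## 5 Lower bounds and hypothesis testing for the factors

In this section $M$ exceeds a constant depending only on $(\tau,r,s)$, and the characteristics are any array satisfying (C4). Estimators and tests may be randomized.

**Theorem 3.** *Let $2\le q\le\infty$. There is $c>0$ such that, for all large $N$ and all $T\ge1$,*
$$\inf_{\widetilde g}\sup_{\mathcal P_q}P\{\ell(\widetilde g,g^0)\ge c\,\delta_{NT}\}\ge1/3.$$
*This remains true on the subclass in which the error vectors are i.i.d. over time, (4.2) holds, and $|f_{ut}^0|\le\sqrt{T/N}$. For $q=1$ it holds with $(NT)^{-r/(2r+1)}$ in place of $\delta_{NT}$.*

Theorems 1 and 3 establish (1.1). They also show that $\widehat g$ is rate optimal under a hidden ordering when $T=O(N^{1+1/r})$.

**Remark 3.** The exponent arises as follows. Under (D$_q$), a common shock may move all errors by $\pm N^{-1/2}$, and the intercept hides this move. The same shock may change the conditional densities by $\pm N^{-1/2}h^{1/q-1}$ in a window of width $h$ around the quantile. Each effect averages to zero, but together they displace the marginal quantile by $N^{-1}h^{1/q-1}$. The marginal density stays $s$-smooth if this displacement is $O(h^{s+1})$. Equating the two gives $b_N$.

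The obstruction persists when the loadings are parametric.

**Corollary 1.** *Let $2\le q\le\infty$, and suppose the $g_j^0$ are known to be polynomials of degree less than $r$. The minimax rate is $(NT)^{-1/2}+b_N$. Hence uniformly $\sqrt{NT}$-consistent estimation is possible if and only if*
$$T=O\big(N^{(s+1/q)/(s+2-1/q)}\big).$$
*Under (D$_1$) it is possible whenever $T=O(N)$.*

The exponent is always below one. For $s=1$ it is $3/5$ at $q=2$ and $1/3$ at $q=\infty$. The corresponding mean model, with nonzero factor means, has no such threshold. There the time average of the cross-sectional least squares coefficients is unbiased, with variance $O(1/(NT))$ under an eigenvalue bound.

MLG end by asking for a test of whether a factor is present. Every such test has the following limitation.

**Corollary 2.** *Let $2\le q\le\infty$ and drop the lower bound in (C3) for $j=1$. There is $c>0$ such that the following holds for all large $N$ and every $T$. Any test of "$f_{1t}^0=0$ for all $t$" has worst-case power against "$f_{1t}^0=cb_N$ for all $t$" no greater than its size.*

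## 6 Conclusions and discussion

The hidden ordering is a substantive assumption in quantile factor models. Eigenvalue and concentration conditions suffice for accuracy $N^{-1/2}$, but they allow strictly less to be gained by pooling over time.

Several problems remain open. We have not shown that $N^{-1}$ is sharp under (D$_1$) when $T/N^{1+1/r}\to\infty$. Our estimator splits the sample and uses $(r,s,q,M)$, and we make no claim about adaptation or finite-sample performance. We also do not provide standard errors.

## Appendix

Constants $C,c>0$ depend only on $(\tau,J,r,s,q,M)$ and $w$, and $N$ is large. Write $\delta=\delta_{NT}$, $\bar q=\max(q,2)$ and $\|a\|_N^2=N^{-1}\sum_ia_i^2$.

We use three standard facts about piecewise polynomials. The dimension of $\mathcal S_K$ is at most $CK$. Every $v\in\mathcal S_K$ satisfies $\sup|v|\le CK^{1/2}\|v\|$. The $L_2$ projection $\bar g_j$ of $g_j^0$ on $\mathcal S_K$ has uniform error at most $CK^{-r}$. Our tuning therefore gives
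$$\begin{gathered}\sup|g_j^0-\bar g_j|\le C\delta,\qquad K\le N^{1/r},\qquad K/(NT)\le\min\{\delta^2,(NT)^{-4/5}\},\\ N^{-1}\le b_N\le\delta\le2N^{-2/5},\qquad Nh^2\ge1.\end{gathered}\tag{A.1}$$

**Lemma 1.** *Condition (D$_1$) implies (D$_2$) and (4.2), with $M$ replaced by $C$.*

*Proof.* Ibragimov's covariance inequality for $\phi$-mixing variables gives
$$|\operatorname{cov}(\varphi_i,\varphi_l)|\le Ce^{-|i-l|/(2M)}\|\varphi_i\|_2\|\varphi_l\|_2,$$
which yields the variance bound. Along the ordering, the $i$th increment of the Doob martingale of $\Phi$ is bounded by $C\sum_{l\ge i}e^{-(l-i)/M}\|\varphi_l\|_\infty$. The squares of these bounds sum to at most $C\sum_l\|\varphi_l\|_\infty^2$. The Azuma–Hoeffding inequality gives (4.2), and hence the fourth-moment bound. ∎

Thus (4.1) is always available with exponent $\bar q$.

**Proposition 1.** *As $N\to\infty$, $\ell(\widehat g^{[0]},g^0)=O_p(\delta_0)$, uniformly in $T$ and over $\mathcal P_q$.*

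### A.1 Proof of Proposition 1

Let $B_i$ consist of $1$ and the values at $X_{1i},\dots,X_{Ji}$ of an orthonormal basis of $\mathcal S_{K_0}$. Then $|B_i|^2\le CK_0$. Note also that $K_0/N\le\delta_0^2$ and $K_0\delta_0\to0$.

Fix $t$ and write $y_{it}=B_i^\intercal\theta^0+z_i+\varepsilon_{it}$, where $\theta^0$ represents the intercept and the projected additive components, and $|z_i|\le C\delta_0$. By (C2), $|E\bar\rho'(\varepsilon_{it}+z_i)|\le C(\delta_0+h_0^2)$. By (C4) and (4.1), the gradient of the average loss at $\theta^0$ has mean square at most $C(\delta_0^2+K_0/N)\le C\delta_0^2$.

Fix $A>1$. If $|\theta-\theta^0|\le A\delta_0$, then $|B_i^\intercal(\theta-\theta^0)|+|z_i|\le h_0/2$ for large $N$. On this ball the Hessian of the average loss is therefore at least
$$Q=(2Nh_0)^{-1}\sum_iB_iB_i^\intercal I(|\varepsilon_{it}|<h_0/2).$$
The eigenvalues of $EQ$ are at least $1/(2M^2)$. By (4.1), the expected squared Frobenius norm of $Q-EQ$ is at most $CK_0^2/(Nh_0^2)\le CK_0\delta_0\to0$. By convexity, the minimizer lies in the ball except with probability $C/A^2+o(1)$.

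Call $t$ bad if its minimizer is outside the ball, and let $\pi_b$ be the fraction of bad periods in $I_0$. By (C3), a fraction at least $1/(2M^3)$ of $I_0$ has $(f_{jt}^0)^2\ge1/(2M)$. Each such period is eligible for the draw unless it is bad. If $\pi_b\le1/(4M^3)$, a bad period is thus drawn with probability at most $4M^3\pi_b$.

Hence the probability of an empty eligible set or a bad draw is at most $8M^3E\pi_b\le C/A^2+o(1)$. Otherwise $\|\widetilde m_{jt}-f_{jt}^0g_j^0\|\le CA\delta_0$ and $\|\widetilde m_{jt}\|\ge c$. Normalizing proves the claim. ∎

### A.2 Lemmas for a single cross section

Fix a period and drop its index. Fix nonrandom unit functions $g_j\in\mathcal S_K$ and write
$$\bar g_j=\omega_jg_j+d_j,\qquad\langle d_j,g_j\rangle=0,\qquad\gamma=\gamma(g)=\|d\|.$$
Call $g$ *admissible* if $\gamma\le N^{-1/3}$, and assume this throughout the subsection. Put $\alpha_N=N^{-1/12}$. Then
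$$\sup|d_j|\le C\alpha_N,\qquad0\le1-\omega_j^2\le C(\gamma^2+\delta^2),\qquad|G_i|\le C.$$

Let $f^\dagger=(f_u^0,\omega_1f_1^0,\dots,\omega_Jf_J^0)^\intercal$ and $Z_i(v)=\sum_jf_j^0v_j(X_{ji})$. The model reads
$$y_i=G_i^\intercal f^\dagger+Z_i(d)+O(\delta)+\varepsilon_i.$$
Put $p_i=p_{it}(0)$. For $|x|\le1/(2M)$, Condition (C2) and the vanishing moments of $w$ give
$$E\psi_h(\varepsilon_i+x)=p_ix+O(x^2+b_N),\qquad\frac{d}{dx}E\psi_h(\varepsilon_i+x)=p_i+O(|x|+h).\tag{A.2}$$

Consider the gradient field $f\mapsto-N^{-1}\sum_iG_iE\psi_h(y_i-G_i^\intercal f)$. By (A.2) and (C4), its derivative has eigenvalues at least $\lambda=1/(2M^2)$ on a ball of fixed radius around $f^\dagger$. Its value at $f^\dagger$ is $O(\gamma+\delta)$. It therefore vanishes at some $f^*$ with $|f^*-f^\dagger|\le C(\gamma+\delta)$.

Set $e_i=y_i-G_i^\intercal f^*=\varepsilon_i+z_i$. The $z_i$ are nonrandom and satisfy
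$$z_i=Z_i(d)-G_i^\intercal(f^*-f^\dagger)+O(\delta),\qquad\|z\|_N\le C(\gamma+\delta),\qquad\max_i|z_i|\le C\alpha_N.\tag{A.3}$$

For nonrandom weights $a_i$ with $\|a\|_N\le C$, define
$$U_a(u)=N^{-1}\sum_ia_i\psi_h(e_i-G_i^\intercal u),\qquad m_a(u)=EU_a(u),\qquad V_a=U_a-m_a.$$
These functions are bounded by $C$. The subscript $G$ denotes the vector version with weights $G_i$. Put $\eta=\widehat f(g)-f^*$, so that $U_G(\eta)=0$ and $m_G(0)=0$.

Choose a small constant $c_1$ such that $-\nabla m_G\ge\lambda I$ on $|u|\le4c_1$. All the windows for $e_i$ used below lie within $Cc_1$ of zero, so we may also assume that $e_i$ has density at most $M$ on them. Note that $\psi_h$ is bounded and equals $\psi$ outside $[-h,h]$, and that $|\rho_h-\rho|\le Ch$.

**Lemma 2.** *There is $C_1\ge1$ such that $P(|\eta|\ge R)\le C(NR^2)^{-2}$ for $C_1h\le R\le c_1$. Under (D$_1$), this probability is also at most $Ce^{-cNR^2}$.*

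*Proof.* Let $\kappa\in(0,1)$ and $h/\kappa\le R\le2c_1$. Take a $\kappa R$-net $\{u_l\}$ of the ball $|u|\le2R$, with size bounded in terms of $\kappa$ and $J$. For $|u-u_l|\le\kappa R$,
$$|\psi_h(e_i-G_i^\intercal u)-\psi_h(e_i-G_i^\intercal u_l)|\le CI_{il},\qquad I_{il}=I(|e_i-G_i^\intercal u_l|\le C\kappa R).$$
Since $EI_{il}\le C\kappa R$, it follows that
$$\sup_{|u|\le2R}|V_G(u)|\le C\kappa R+\max_l\Big\{|V_G(u_l)|+C\Big|N^{-1}\sum_i(I_{il}-EI_{il})\Big|\Big\}.$$
Fix $\kappa$ with $C\kappa\le\lambda/4$ and put $C_1=1/\kappa$. By (4.1), the supremum is at most $\lambda R/2$ except with probability $C(NR^2)^{-2}$. Under (D$_1$), (4.2) gives the exceptional probability $Ce^{-cNR^2}$.

On this event, $\mathcal L_h(u)=N^{-1}\sum_i\rho_h(e_i-G_i^\intercal u)$ has radial derivative at least $\lambda R/2$ on $R\le|u|\le2R$. Intersect these events over the radii $R,2R,4R,\dots,R'$, where $c_1\le R'<2c_1$. The exceptional probabilities sum to the stated orders. On the intersection there is no minimizer with $R\le|u|\le2R'$.

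Moreover, $\mathcal L_h(2R'v)-\mathcal L_h(R'v)\ge\lambda c_1^2/2$ for every unit vector $v$. Since $\mathcal L_h$ is uniformly within $Ch$ of a convex function, we get
$$\mathcal L_h(xv)\ge\mathcal L_h(2R'v)-Ch>\mathcal L_h(R'v)\qquad(x\ge2R').$$
So there is no minimizer farther out either. ∎

The next lemma is where the form of dependence determines the rate.

**Lemma 3.** *Let $\bar\eta=\min(|\eta|,c_1)$. Then*
$$E\bar\eta^2\le C/N,\qquad EV_a(\eta)^2\le C/N,\qquad|EV_a(\eta)|\le Cb_N.$$

*Proof. Step 1: small $\eta$.* Put $\nu=N^{-1/2}h^{1/\bar q-1}$, so that $\nu\to0$ and $h\nu\le N^{-1/2}$. A derivative of order $n\ge1$ of the $i$th summand of $U_a$ is bounded by $C|a_i|h^{-n}I(|e_i-G_i^\intercal u|\le h)$. By (4.1), for $|u|\le c_1$ the corresponding derivative of $V_a(u)$ has $L_2$ norm at most $C\nu h^{1-n}$.

On a fixed ball in $\mathbb R^{J+1}$, Sobolev's inequality bounds the squared supremum of a function by a constant times the integrated squares of its derivatives of orders $0,\dots,J+1$. Apply it to $x\mapsto(\nabla V_a)(hx)$ and take expectations. For every fixed $A$ this gives
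$$\Big\|\sup_{|u|\le Ah}|\nabla V_a(u)|\Big\|_2\le C_A\nu.\tag{A.4}$$
Let $\Gamma_a$ be this supremum for $A=C_1$. On $\{|\eta|<C_1h\}$,
$$\lambda|\eta|\le|m_G(\eta)|=|V_G(\eta)|\le|V_G(0)|+C_1h\Gamma_G,\qquad|V_a(\eta)-V_a(0)|\le\Gamma_a|\eta|.$$
Also $EV_a(0)^2\le C/N$. So this event contributes at most $C/N$ to both second moments.

*Step 2: large $\eta$.* For $R=2^kC_1h\le c_1$, the shell $\{R\le|\eta|<2R\}$ has probability $\pi_R\le C(NR^2)^{-2}$. On this shell,
$$|V_a(\eta)-V_a(0)|\le C(R+|Y_R|),$$
where $Y_R$ is the centered average of $|a_i|I(|e_i|\le CR)$. By (4.1),
$$\|Y_R\|_2\le CN^{-1/2}R^{1/\bar q},\qquad\|Y_R\|_4\le CN^{-1/2}.$$
The shell therefore contributes at most $C(R^2\pi_R+N^{-1}\pi_R^{1/2})\le CN^{-2}R^{-2}$ to $E\bar\eta^2$ and to $E|V_a(\eta)-V_a(0)|^2$. These terms sum to at most $C/N$ because $Nh^2\ge1$. The event $|\eta|\ge c_1$ contributes $O(N^{-2})$. This proves the first two claims.

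*Step 3: the mean for $q\ge2$.* We have $EV_a(0)=0$. Use the same decomposition and apply Cauchy–Schwarz on each piece:
$$\begin{aligned}E|V_a(\eta)-V_a(0)|&\le C\nu N^{-1/2}+C\sum_R\big(R\pi_R+N^{-1/2}R^{1/q}\pi_R^{1/2}\big)+CN^{-2}\\&\le C\big(N^{-1}h^{1/q-1}+N^{-2}h^{-3}+N^{-3/2}h^{1/q-2}\big).\end{aligned}$$
The three terms equal $b_N$, $b_Nh^{s-2/q}$ and $b_N(Nh^2)^{-1/2}$. Each is at most $b_N$.

*Step 4: the mean under (D$_1$).* We use two published results.

(i) Any two random sequences in a standard Borel space can be coupled so that, for every $k$, the probability that they differ at some index $\ge k$ equals the total variation distance between the laws of their tails from $k$ on (Goldstein, 1979).

(ii) Let $\xi_i$ be centered, geometrically strongly mixing and bounded by $B$. Put $v^2=\sup_i\{\operatorname{var}\xi_i+2\sum_{l>i}|\operatorname{cov}(\xi_i,\xi_l)|\}$. Then
$$P\Big(\Big|\sum_{i\le N}\xi_i\Big|\ge x\Big)\le2\exp\Big\{-\frac{cx^2}{Nv^2+B^2+xB\log^2N}\Big\},$$
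where $c$ depends only on the mixing rate (Merlevède, Peligrad and Rio, 2009, Theorem 2).

Fix $i$, and group the errors by their distance from $i$ in the hidden ordering. Apply (i) to the conditional law of the error vector $\varepsilon$ given $\varepsilon_i$ and to its unconditional law. This gives a copy $\varepsilon'$ of $\varepsilon$ that is independent of $\varepsilon_i$. The number $D$ of coordinates in which the two vectors differ satisfies $P(D\ge2k\mid\varepsilon_i)\le Me^{-k/M}$.

Let $\eta'$ be computed from $\varepsilon'$. It has the law of $\eta$ and is independent of $e_i$. Hence $EV_a(\eta)=N^{-1}\sum_ia_iE\Delta_i$, where
$$\Delta_i=\psi_h(e_i-G_i^\intercal\eta)-\psi_h(e_i-G_i^\intercal\eta').$$
It suffices to prove that $E|\Delta_i|\le C/N$.

Let $R=h\log N$. Consider the event on which $|\eta|\le R$, $|\eta'|\le R$, $D\le\log^2N$, and $-\nabla U_G\ge(\lambda/2)I$ throughout $|u|\le R$. By Lemma 2 and the tail bound for $D$, the first three requirements fail with probability $O(1/N)$.

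For the fourth, apply (ii) to the entries of $\nabla V_G(u)$, with $B\le C/h$ and $v^2\le C/h$. At each $u$, a deviation of fixed size has probability at most $2\exp(-cNh/\log^2N)$. Since $\nabla V_G$ is $Ch^{-2}$-Lipschitz, a union bound over a net of polynomial size again gives $O(1/N)$.

On this event $|U_G(\eta')|\le CD/N$, because $\eta'$ solves the first-order condition for $\varepsilon'$. The bound on $\nabla U_G$ then gives $|\eta-\eta'|\le CD/N=o(h)$. Therefore
$$|\Delta_i|\le\frac{CD}{Nh}\,I(|e_i-G_i^\intercal\eta'|\le2h)\,I(|e_i|\le CR).$$
For $|x|\le CR$, Lemma 2 and $Nh^2\ge1$ give $P(|x-G_i^\intercal\eta'|\le2h)\le C\min\{1,(h/x)^4\}$. Apply Cauchy–Schwarz conditionally on $e_i$, using $E(D^2\mid e_i)\le C$:
$$E|\Delta_i|\le\frac C{Nh}\int\min\{1,(h/x)^2\}\,dx+\frac CN\le\frac CN.\qquad∎$$

Let $\widetilde a$ be the residual from the least squares regression of $a_i$ on $G_i$ with weights $p_i$. On the space $\mathcal T_g=\{v\in\mathcal S_K^J:\langle v_j,g_j\rangle=0\text{ for all }j\}$, define the operator $H_t$ by
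$$\langle v,H_tv'\rangle=N^{-1}\sum_ip_i\widetilde Z_i(v)\widetilde Z_i(v').$$
By (C2)–(C4) and the orthogonality of $v_j$ and $g_j$,
$$M^{-2}\sum_j(f_{jt}^0)^2\|v_j\|^2\le\langle v,H_tv\rangle\le M^4\|v\|^2.\tag{A.5}$$

**Lemma 4.** *The vector $\Sigma_t=(\omega_jS_{jt}(g))_{j\le J}$ belongs to $\mathcal T_g$, and*
$$\|E\Sigma_t-H_td\|\le C(\alpha_N\gamma+\delta),\qquad E\|\Sigma_t-E\Sigma_t\|^2\le CK/N.$$

*Proof.* The first statement follows from $U_G(\eta)=0$. Take $v_j\in\mathcal S_K$ with $\|v_j\|\le1$ and put $a_i=v_j(X_{ji})$. Then $\langle S_{jt},v_j\rangle=\check f_jU_a(\eta)$. We have
$$|\check f_j-f_j^*|\le C\bar\eta,\qquad|m_a(\eta)-m_a(0)|\le C\bar\eta,\qquad|m_a(0)|\le C(\gamma+\delta).$$
By Lemma 3, $\|U_a(\eta)-m_a(0)\|_2\le CN^{-1/2}$, and so $\operatorname{var}\{\check f_jU_a(\eta)\}\le C/N$. Summing over an orthonormal basis gives the variance bound. By Cauchy–Schwarz, the same estimates give
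$$E\check f_jU_a(\eta)=f_j^*EU_a(\eta)+O\{N^{-1/2}(N^{-1/2}+\gamma+\delta)\}.$$

The first-order condition implies $U_a(\eta)=U_{\widetilde a}(\eta)$. Here $\|\widetilde a\|_N\le C$ and $\sum_ip_i\widetilde a_iG_i=0$. By (A.2) and (A.3),
$$m_{\widetilde a}(\eta)=N^{-1}\sum_ip_i\widetilde a_iZ_i(d)+O(\alpha_N\gamma+\delta+\bar\eta^2).$$
For $|\eta|>c_1$ this holds by boundedness. Lemma 3, applied to the weights $\widetilde a$, now yields
$$EU_a(\eta)=N^{-1}\sum_ip_i\widetilde a_iZ_i(d)+O(\alpha_N\gamma+\delta).$$
The leading term is $O(\gamma)$, and $\omega_jf_j^*=f_j^0+O(\alpha_N)$. Summing over $j$ gives $\langle E\Sigma_t,v\rangle=\langle H_td,v\rangle+O(\alpha_N\gamma+\delta)$ for every unit $v\in\mathcal T_g$. ∎

### A.3 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* The joint law of the errors in $I_0,\dots,I_L$ is within total variation $L\beta(\lceil\sqrt T\rceil)=o(1)$ of the product of the block laws (Yu, 1994). We may therefore treat the blocks as independent.

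Let $g$ be admissible and let $g^+$ be its update from block $I_l$. Write $\bar S$, $\bar\Sigma$ and $\bar H$ for block averages. The function $\omega_j(g_j+M^{-4}\bar S_j)$ is a multiple of $g_j^+$, and $\bar g_j$ minus this function is $d_j-M^{-4}\bar\Sigma_j$. Hence
$$\gamma(g^+)\le\|d-M^{-4}\bar\Sigma\|.$$
By (A.5) and (C3), the eigenvalues of $\bar H$ lie in $[M^{-3},M^4]$. With $\varsigma=1-M^{-7}/2$, Lemma 4 and (C5) give
$$\gamma(g^+)\le\varsigma\gamma(g)+C\delta+\|\bar\Sigma-E\bar\Sigma\|,\qquad E\|\bar\Sigma-E\bar\Sigma\|^2\le\frac{CK}{N|I_l|}.\tag{A.6}$$

Let $\zeta_l$ be the noise term in (A.6) evaluated at $g=\widehat g^{[l-1]}$ if that iterate is admissible, and zero otherwise. Independence of the blocks gives $E\zeta_l^2\le C(L-l+1)^2K/(NT)$. By (A.1),
$$\sum_lE\zeta_l^2\le CL^3(NT)^{-4/5}=o(N^{-2/3}).$$
Proposition 1 gives $\gamma(\widehat g^{[0]})=O_p(\delta_0)=o_p(N^{-1/3})$. By induction in (A.6), with probability tending to one all the iterates are admissible and
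$$\gamma(\widehat g)\le\varsigma^L\gamma(\widehat g^{[0]})+C\delta+\sum_{l=1}^L\varsigma^{L-l}\zeta_l.$$
The sum has expectation at most $C\delta$. For large $T$, $\varsigma^L\delta_0\le\delta_0/T\le\delta$. Finally, $\ell(\widehat g,g^0)\le C\{\gamma(\widehat g)+\delta\}$. ∎

*Proof of Theorem 2.* Treat period $t$ as one more independent block and condition on an admissible $g=\widehat g$. With the chosen signs, $f^*-f_t^0=O(\gamma+\delta)$ and $\max_i|G_i-G_i^0|\le C\alpha_N$. Lemma 3 gives $\eta=O_p(N^{-1/2})$, which proves the rate.

Since $\eta=O_p(h)$, (A.2) and (A.4) give
$$0=U_G(\eta)=V_G(0)-\Lambda_t\eta+o_p(N^{-1/2}).$$
If $q<\infty$, each coordinate of $G_i\psi_h(e_i)-G_i^0\psi(\varepsilon_{it})$ has $L_{\bar q}$ norm at most $C(\alpha_N+h)^{1/\bar q}\to0$. By (4.1), $V_G(0)=N^{-1}\sum_iG_i^0\psi(\varepsilon_{it})+o_p(N^{-1/2})$. ∎

### A.4 Proofs of Theorem 3 and Corollaries 1 and 2

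Let $\chi_1,\chi_2$ be the orthonormal Legendre polynomials of degrees one and two on $[0,1]$. For $j\ge2$ we set $g_j^0=\chi_1$ and $f_{jt}^0=1$. We specify the first component by a function $m$, meaning that $g_1^0=m/\|m\|$ and $f_{1t}^0=\|m\|$. Below, $\kappa>0$ is a small constant. We use the testing reductions of Le Cam and Fano, as in Tsybakov (2009, Chapter 2).

*Proof of Theorem 3. Step 1: two models.* Fix a density $p$ with distribution function $F$ such that $\sqrt p$ is smooth and compactly supported, $F(0)=\tau$, and $p$ equals a constant $p_0>0$ on $[-1,1]$. Fix a smooth function $W$ supported in $[-1,1]$ with $W(x)=x$ for $|x|\le1/2$. Put
$$v_i=\chi_2(X_{1i}),\qquad\sigma=\kappa N^{-1/2},\qquad\vartheta=\kappa N^{-1/2}h^{1/q-1},\qquad\Delta=\frac{\vartheta\sigma}{p_0}=\frac{\kappa^2b_N}{p_0}.$$
Since $q\ge2$, we have $h\ge N^{-2/5}$. Thus $\vartheta$, $\sigma/h$ and $\Delta/h$ all tend to zero.

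Independently in each period, draw a fair sign $\xi_t$. Given $\xi_t$, draw the $e_{it}$ independently, with distribution functions
$$F(x)+\xi_t\vartheta v_ihW(x/h).$$
These are valid distribution functions for large $N$. The two models are
$$\begin{aligned}&\text{Model 0:}&m&=\chi_1,&\varepsilon_{it}&=e_{it};\\&\text{Model 1:}&m&=\chi_1+\Delta\chi_2,&\varepsilon_{it}&=e_{it}+\sigma\xi_t-\Delta v_i.\end{aligned}$$
Their loadings are at $\ell$-distance at least $\Delta/\sqrt{1+\Delta^2}$. Both satisfy A0, (C1), (C3) and (C5).

*Step 2: Condition (C2).* In Model 0 the marginal error density is $p$. For $|x|\le h/4$,
$$P(e_{it}+\sigma\xi_t\le x)=\frac12\sum_{\xi=\pm1}\{\tau+(p_0+\xi\vartheta v_i)(x-\xi\sigma)\}=\tau+p_0(x-\Delta v_i).$$
So the errors of Model 1 have $\tau$-quantile exactly zero. For $|x|\le3/4$, the density of $e_{it}+\sigma\xi_t$ is
$$p_0-\frac{\vartheta\sigma v_i}{2h}\int_{-1}^1W''\Big(\frac{x+\sigma u}h\Big)du.$$
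The second term tends to zero uniformly. Its Hölder norm of order $s$ is at most $C\vartheta\sigma h^{-s-1}=C\kappa^2$. Hence (C2) holds in both models.

*Step 3: weak dependence.* In either model, the errors are independent given $\xi_t=\pm1$. Up to a nonrandom translation, their conditional densities are
$$p(x\mp\sigma')\pm\vartheta v_iW'\{(x\mp\sigma')/h\},$$
with $\sigma'=0$ in Model 0 and $\sigma'=\sigma$ in Model 1. The marginal density is at least $\{p(x-\sigma')+p(x+\sigma')\}/4$.

Write $E(\varphi_i\mid\xi_t)=E\varphi_i+\xi_tk_i$. The Hellinger distance between $p(\cdot-\sigma')$ and $p(\cdot+\sigma')$ is at most $C\sigma$. Apply Cauchy–Schwarz to the translation part. Apply Hölder's inequality to the perturbation, which is supported in $[-2h,2h]$. This gives
$$|k_i|\le C\sigma\|\varphi_i\|_2+C\vartheta h^{1-1/q}\|\varphi_i\|_q\le C\kappa N^{-1/2}\|\varphi_i\|_q.$$
Therefore $(\sum_ik_i)^2\le C\kappa^2\sum_i\|\varphi_i\|_q^2$.

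Now $\Phi$ equals $\xi_t\sum_ik_i$ plus a sum of conditionally independent, conditionally centered terms. The variance decomposition and Hoeffding's lemma give
$$E\Phi^2\le(1+C\kappa^2)\sum_i\|\varphi_i\|_q^2,\qquad Ee^\Phi\le\exp\Big\{\frac{1+C\kappa^2}2\sum_i\|\varphi_i\|_\infty^2\Big\}.$$
So (D$_q$) and (4.2) hold. Both models belong to $\mathcal P_q$ for every sequence of intercepts.

*Step 4: the models cannot be told apart.* In both models the data are
$$y_{it}=\mu_t+\sum_j\chi_1(X_{ji})+e_{it},$$
with $\mu_t=f_{ut}^0$ in Model 0 and $\mu_t=f_{ut}^0+\sigma\xi_t$ in Model 1. Give the intercepts independent priors with density $B^{-1}\cos^2\{\pi x/(2B)\}$ on $[-B,B]$, independently of the errors.

A translation by $\sigma$ moves the square root of this density by at most $\pi\sigma/(2B)$ in $L_2$. Squared Hellinger distance is subadditive over independent periods. So the two laws of $(\mu_t,\xi_t,e_{1t},\dots,e_{Nt})_{t\le T}$, and hence the two laws of the data, have total variation distance at most
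$$\frac{\pi\kappa}{2B}\sqrt{T/N}.\tag{A.7}$$
Take $B=\sqrt{T/N}$ and $\kappa\le1/5$, so that (A.7) is below $1/3$. Every estimator then has $\ell(\widetilde g,g^0)\ge\Delta/3$ with probability at least $1/3$ under one of the two mixtures. The same holds for some fixed intercepts in $[-B,B]$. This proves the lower bound $cb_N$.

*Step 5: the pooled rate.* Take i.i.d. normal errors with unit variance and $\tau$-quantile zero. They satisfy all our dependence conditions. Let $K_1=\lceil(NT)^{1/(2r+1)}\rceil$. Let $\chi_0\ne0$ be smooth, supported in $(0,1)$, with integral zero. For $\theta\in\{0,1\}^{K_1}$ put
$$m_\theta(x)=\chi_1(x)+\kappa K_1^{-r}\sum_{k=1}^{K_1}\theta_k\chi_0(K_1x-k+1).$$
By the Varshamov–Gilbert bound, at least $2^{K_1/8}$ of these functions are pairwise $c\kappa K_1^{-r}$ apart.

Each bump integrates to zero, so $|\langle m_\theta-m_{\theta'},m_{\theta'}\rangle|\le CK_1^{-1}\|m_\theta-m_{\theta'}\|$. The normalized functions are therefore separated by the same order in $\ell$. The Kullback–Leibler divergences are at most $C\kappa^2NTK_1^{-2r}\le C\kappa^2K_1$. For small $\kappa$, Fano's inequality gives the lower bound $c(NT)^{-r/(2r+1)}$. Taking the larger of the two bounds completes the proof. ∎

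*Proof of Corollary 1.* Run the estimator with $K=K_0=1$ and $\delta_0=N^{-1/2}$. There is no approximation error, and (A.1) holds with $\delta=(NT)^{-1/2}+b_N$. The proofs of Proposition 1 and Theorem 1 then apply unchanged, including for $q=1$.

Steps 1–4 above use only polynomials of degree at most two, so the lower bound $cb_N$ holds. To obtain the bound $c(NT)^{-1/2}$, compare $m=\chi_1$ with $m=\chi_1+\kappa(NT)^{-1/2}\chi_2$ under normal errors. The Kullback–Leibler divergence is then $O(\kappa^2)$. Finally, $NTb_N^2=O(1)$ is the stated condition on $T$. ∎

*Proof of Corollary 2.* Repeat Steps 1–4 with $g_1^0=\chi_2$, taking $f_{1t}^0=0$ in Model 0 and $f_{1t}^0=\Delta$ in Model 1. The worst-case power is at most the size plus (A.7). Let $B\to\infty$. ∎
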